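\documentclass[10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\btree}{\beta_{\mathrm{tree}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title[Exact extremal bad science matrices]{Exact Extremal Bad Science Matrices: Square Matrices up to Order Eight and Families of Tall Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For an $m\times n$ matrix $A$ with unit rows, let $\beta(A)$ be the average of $\|Ax\|_\infty$ over $x\in\{-1,1\}^n$. The \emph{bad science matrix problem} asks for the maximum $\beta(m,n)$ and for the maximizers. For square matrices the answer was known only for $n\le4$, by computer search. We prove, without a computer, that Steinerberger's candidates for $n=5,6,7,8$ are optimal, and we find all maximizers.

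We also solve the problem exactly for infinite families of tall matrices. If $2^{n-4}\le m\le 2^{n-1}$, the maximizers come from partitions of the hypercube into subcubes. If $\eps2^n\le m<2^{n-4}$, $n\ge n_0(\eps)$, and $2(n-7)$ divides $2^{n-4}-m$, they come instead from tilings by three-dimensional subcubes and Hamming balls of radius one. If $n=2^h-1\ge15$ and $m=2^{n-1}/(n+1)$, they come from perfect codes. Finally, we determine $\beta(m,n)^2$ up to an additive $o(1)$ whenever $2^n/m$ is bounded by a fixed polynomial in $n$.
\end{abstract}
\maketitle

\section{Introduction}

\subsection{Introduction}
A dishonest scientist fixes $m$ linear tests $a_1,\dots,a_m\in\R^n$ of unit length, tosses $n$ fair coins, and reports the test with the most extreme outcome. If $A$ is the matrix with rows $a_i$, the expected size of the reported statistic is
\[
\beta(A)=\frac1{2^n}\sum_{x\in\{-1,1\}^n}\|Ax\|_\infty .
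\]
We write $\beta(m,n)$ for the maximum over all $m\times n$ matrices with unit rows, and call a matrix attaining it \emph{extremal}. Steinerberger \cite{Steinerberger} asked which matrices are extremal.

The $2m$ vectors $\pm a_i$ cut the hypercube into Voronoi cells, and $\beta(A)$ is large when the centroids of these cells are far from the origin. An exact solution therefore has two parts. One must find the best shapes for the cells, whose sizes are not prescribed, and one must fit these shapes together without gaps. We carry out both parts in several ranges of $m$ and $n$.

\subsection{Existing Results}
Steinerberger \cite{Steinerberger} proved that $\beta(n,n)=(1+o(1))\sqrt{2\log n}$, and found candidate maximizers for $n\le8$ numerically.

Albors, Bhatti, Ganjoo, Guo, Kunisky, Mukherjee, Stepin and Zeng \cite{Albors} showed that the rows of an extremal matrix are the normalized centroids of their cells. They used this to settle $n\le4$ by exhaustive search. The case $n=4$ took 72 hours, and they regarded $n=5$ as out of reach. Building on an example of Kunisky \cite{Kunisky}, they also constructed matrices from balanced binary trees. With $m=2^h(1+\theta)$ rows, where $h\ge0$ is an integer and $0\le\theta\le1$, these have the value
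\begin{equation}\label{eq:tree}
\btree(m)=(1-\theta)\sqrt{h+1}+\theta\sqrt{h+2}.
\end{equation}
This matches all of Steinerberger's candidates, although it is too small by a constant factor for large square matrices.

Sinha \cite{Sinha} expressed the problem through the Level-1 Fourier weights of the cells, and found the second term in the expansion of $\beta$ for random sign matrices and for matrices of Hadamard type. He posed the exact solution of the partition problem as the harder of two open questions. He also drew attention to the question of why the structured matrices win in low dimensions and lose later.

\section{Main results}

\subsection{Overview}
The results are organized by the average cell size $2^{n-1}/m$.

\noindent\textit{(1) Subcubes.} Theorem~\ref{thm:tree} shows that the tree value is optimal in every dimension when the average cell has at most $8$ points, and for $n\le7$ when it has at most $16$. It also covers $m=n=8$, and it describes all extremal matrices. This settles every case for which Steinerberger proposed a candidate.

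\noindent\textit{(2) Balls and subcubes.} For $n\ge8$, the best shape after the three-dimensional subcube is the Hamming ball of radius one. Theorem~\ref{thm:balls} gives the resulting bound and shows that it is attained for exponentially many $m$ in every large dimension.

\noindent\textit{(3) Cells of polynomial size.} Theorem~\ref{thm:poly} shows that, asymptotically, the same pattern repeats around the Hamming ball of each fixed radius.

\subsection{Setup}
Let $Q_n=\{-1,1\}^n$, with Hamming distance $d_H$. All matrices have unit rows, and $\|\cdot\|$ is the Euclidean norm. For $S\subset Q_n$ put
\[
v(S)=\sum_{x\in S}x,\qquad w(S)=\|v(S)\| .
\]
In the notation of \cite{Sinha}, $w(S)=2^n\sqrt{W_1[\mathbf 1_S]}$. A \emph{$d$-cube} is a subcube of dimension $d$, and has $w=2^d\sqrt{n-d}$. A \emph{ball} is a Hamming ball of radius one, and has $w=(n-1)\sqrt n$.

A \emph{symmetric partition} is a partition of $Q_n$ into cells $S_1,-S_1,\dots,S_m,-S_m$. Its \emph{matrix} has rows $v(S_i)/w(S_i)$, with an arbitrary unit row if $v(S_i)=0$. Assigning each point to a maximizing row and applying Cauchy--Schwarz, as in \cite{Albors,Sinha}, gives
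\begin{equation}\label{eq:partition}
\beta(m,n)=\max\ 2^{-n}\sum_{\text{cells }S}w(S),
\end{equation}
where the maximum is over symmetric partitions with at most $2m$ cells. The matrix of a partition has $\beta$-value at least $2^{-n}\sum_S w(S)$.

\subsection{When trees are optimal}
\begin{theorem}\label{thm:tree}
Let $n\ge2$ and $1\le m\le2^{n-1}$. Suppose that one of the following holds:
\[
m\ge2^{n-4};\qquad n\le7\ \text{ and }\ m\ge2^{n-5};\qquad m=n=8 .
\]
Then $\beta(m,n)=\btree(m)$. If $2^h\le m<2^{h+1}$, the extremal matrices are exactly the matrices of symmetric partitions into $2m$ subcubes of codimension $h+1$ or $h+2$.
\end{theorem}

The last condition can be read off from the matrix. It says that $2^{h+1}-m$ rows have $h+1$ nonzero entries, the other rows have $h+2$, the nonzero entries within a row have equal absolute value, and the entrywise product of any two distinct rows has both a positive and a negative entry.

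\begin{corollary}
Steinerberger's candidates are extremal:
\[
\beta(5,5)=\frac{2+3\sqrt3}{4},\quad \beta(6,6)=\frac{2+\sqrt3}{2},\quad \beta(7,7)=\frac{6+\sqrt3}{4},\quad \beta(8,8)=2 .
\]
\end{corollary}

\subsection{Tilings by balls and subcubes}
\begin{theorem}\label{thm:balls}
Let $n\ge8$ and $2^{n-1}/(n+1)\le m\le2^{n-4}$. Define $\theta\in[0,1]$ by
\[
\frac{m}{2^{n-1}}=\frac{1-\theta}{8}+\frac{\theta}{n+1}.
\]
Then every $m\times n$ matrix satisfies
\begin{equation}\label{eq:balls}
\beta(A)\le(1-\theta)\sqrt{n-3}+\theta\,\frac{n-1}{n+1}\sqrt n ,
\end{equation}
with equality if and only if $A$ is the matrix of a symmetric partition into $3$-cubes and balls. Moreover:
\begin{enumerate}
\item[(a)] If $n=2^h-1\ge15$ and $m=2^{n-1}/(n+1)$, the bound is attained, and $A$ is extremal exactly when the vectors $\pm\sqrt n\,a_i$ form a perfect single-error-correcting code in $Q_n$.
\item[(b)] Let $\eps>0$, $n\ge n_0(\eps)$ and $m\ge\eps2^n$. The bound is attained whenever $2(n-7)$ divides $2^{n-4}-m$. For the other values of $m$ it exceeds $\beta(m,n)$ by $O(\sqrt n\,2^{-n})$.
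\end{enumerate}
\end{theorem}

The extremal matrices in (b) have rows of two kinds: normalized sign vectors, and normalized sign vectors with exactly three zeros.

\subsection{Cells of polynomial size}
For $u\ge1$ define
\[
\varphi(u)=\max\Bigl\{2-\frac2u,\ 3-\frac4u,\ 4-\frac8u\Bigr\}.
\]
This function increases from $0$ to $4$, with corners at $u=2$ and $u=4$.

\begin{theorem}\label{thm:poly}
Fix an integer $r\ge0$. Suppose that $\binom nr\le2^{n-1}/m\le\binom n{r+1}$, and write $2^{n-1}/m=u\binom nr$. Then, as $n\to\infty$ and uniformly in $m$,
\[
\beta(m,n)^2=n-4r-\varphi(u)+o(1).
\]
\end{theorem}

\subsection{Open Questions}
We do not determine $\beta(n,n)$ for any $n\ge9$. Two questions seem approachable.

1. What is the smallest $n$ with $\beta(n,n)>\btree(n)$? By Theorem~\ref{thm:tree} and Proposition~\ref{prop:thirty}, it lies between $9$ and $30$.

2. Is $\beta(m,n)=\btree(m)$ for all $m\le8$ and all $n\ge4$? In other words, are extra coins useless to a scientist with at most eight tests?

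\subsection{Related Results}
Maximizing $w(S)$ for a given $|S|$ is the minimum average distance problem of Ahlswede and Katona \cite{AK}. Its solutions are known to be halfspaces \cite{Kundgen,Yu}, and our Lemma~\ref{lem:halfspace} starts from a version of that fact. Subcubes are optimal at densities $1/2$ and $1/4$ (see \cite{FWY}) and at density $1/8$ \cite{FangHuang}. Yu \cite{Yu} found the dimension-free optimum at small densities, using the duality between $w(S)$ and the sums $\sum_x(\ip ax-\tau)_+$ that we also use. Mounits \cite{Mounits} studied sets of size linear in $n$. His value $5/2$ for sets of size $2n$ corresponds to the corner $r=1$, $u=2$ of Theorem~\ref{thm:poly}.

A result for one cell size does not solve our problem, because the cells may have different sizes and must tile. For the tilings we use the asymptotically perfect packings of Kabatyanskii and Panchenko \cite{KP}. For Theorem~\ref{thm:poly} we use the recent construction of almost perfect codes of every fixed radius in \cite{Covering}. That Hamming codes can be better quantizers than coordinate projections was observed, for mutual information, by Chandar and Tchamkerten \cite{CT}.

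\section{Proofs}

\subsection{Reduction to a single cell}
For $0<\tau<\sqrt n$ put
\[
g_\tau(S)=w(S)-\tau|S|,\qquad G(\tau)=\max_{S\subset Q_n}g_\tau(S).
\]
A set attaining the maximum is \emph{$\tau$-optimal}. Single points show that $G(\tau)>0$, so a $\tau$-optimal set has $w(S)>0$.

\begin{lemma}\label{lem:halfspace}
Let $S$ be $\tau$-optimal and $a=v(S)/w(S)$. Then $\ip ax>\tau$ for $x\in S$ and $\ip ax<\tau$ for $x\notin S$. The Hamming diameter of $S$ is less than $n-\tau^2$.
\end{lemma}
\begin{proof}
Write $v=v(S)$ and $w=w(S)$. Removing a point $x\in S$ cannot increase $g_\tau$, so $\|v-x\|\le w-\tau$. Squaring gives $2w(\ip ax-\tau)\ge n-\tau^2>0$. For $x\notin S$ we have $\|v+x\|\le w+\tau$, which gives $2w(\tau-\ip ax)\ge n-\tau^2>0$. Finally, for $x,y\in S$,
\[
\tau<\Bigl\langle a,\frac{x+y}2\Bigr\rangle\le\Bigl\|\frac{x+y}2\Bigr\|=\sqrt{n-d_H(x,y)} .\qedhere
\]
\end{proof}

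The next lemma uses the classical truncation bound for a maximum \cite{LaiRobbins}.

\begin{lemma}\label{lem:certificate}
Every $m\times n$ matrix satisfies
\[
\beta(A)\le\tau+m2^{1-n}G(\tau).
\]
Equality holds if and only if $A$ is the matrix of a symmetric partition into $\tau$-optimal cells.
\end{lemma}
\begin{proof}
For every $x$,
\begin{equation}\label{eq:truncate}
\|Ax\|_\infty\le\tau+\sum_{i=1}^m\bigl[(\ip{a_i}x-\tau)_++(-\ip{a_i}x-\tau)_+\bigr].
\end{equation}
With $S_i=\{x:\ip{a_i}x>\tau\}$ we have
\begin{equation}\label{eq:row}
\sum_x(\ip{a_i}x-\tau)_+=\ip{a_i}{v(S_i)}-\tau|S_i|\le g_\tau(S_i)\le G(\tau).
\end{equation}
Averaging \eqref{eq:truncate} proves the bound.

If equality holds, then \eqref{eq:row} shows that each $S_i$ is $\tau$-optimal and $a_i=v(S_i)/w(S_i)$. By Lemma~\ref{lem:halfspace}, none of the $2m$ numbers $\pm\ip{a_i}x$ equals $\tau$. Equality in \eqref{eq:truncate} then means that exactly one of them exceeds $\tau$. So the sets $\pm S_i$ partition $Q_n$.

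Conversely, the matrix of a symmetric partition into $2m$ cells that are $\tau$-optimal has $\beta(A)\ge2^{-n}\sum_S(\tau|S|+G(\tau))=\tau+m2^{1-n}G(\tau)$.
\end{proof}

\subsection{Sets of diameter at most four}
We will only use values of $\tau$ with $\tau^2\ge n-5$. By Lemma~\ref{lem:halfspace}, a $\tau$-optimal set then has diameter at most four. After changing the signs of coordinates, we may assume that its vector $a$ is nonnegative. Identify a point of $Q_n$ with the set of its coordinates equal to $-1$. Then $S=\{x:\ip ax>\tau\}$ is a \emph{down-set}: it is closed under taking subsets.

For a set $S$ with $M$ points, define the integer
\[
e=e(S)=M+\sum_{\{x,y\}\subset S}\bigl(d_H(x,y)-2\bigr),
\]
where the sum is over unordered pairs of distinct points. It does not depend on the ambient dimension. Since $\ip xy=n-2d_H(x,y)$,
\begin{equation}\label{eq:w}
w(S)^2=(n-4)M^2+8M-4e .
\end{equation}

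\begin{lemma}\label{lem:diam}
Let $S$ be a nonempty down-set of diameter at most four. Let $k$, $E$ and $T$ be the numbers of its members of size $1$, $2$ and $3$.
\begin{enumerate}
\item[(i)] If $k\le4$, then $M\le16$ and $e\ge\max\{0,\,4(M-8)\}$. Moreover, $e=0$ only for $2$-cubes and $3$-cubes.
\item[(ii)] If $k\ge5$, then $M=1+k+E+T$ and
\begin{equation}\label{eq:star}
4e\ge4+(M-k-1)(M+k-7)+(k-5)\Bigl(\frac{E^2}{k-1}+6T\Bigr).
\end{equation}
\end{enumerate}
In particular, $e\ge1$ unless $S$ is a $2$-cube or a $3$-cube.
\end{lemma}
\begin{proof}
(i) We may regard $S$ as a subset of $Q_4$, where \eqref{eq:w} reads $w^2=8M-4e$. The function $f(x)=\mathbf 1_S(x)-\mathbf 1_S(-x)$ has mean square at most $\min(M,16-M)/8$, and its Level-1 Fourier coefficients are the entries of $v(S)/8$. Bessel's inequality gives $w^2\le8\min(M,16-M)$, which is the stated bound.

If $e=0$, then $S\cap(-S)=\emptyset$ and $f$ is linear. A nonzero linear function with values in $\{0,\pm1\}$ is $\pm x_i$ or $(\pm x_i\pm x_j)/2$. Hence $S=\{f=1\}$ is a $3$-cube or a $2$-cube.

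(ii) If $I,J\in S$, then $I\setminus J$ and $J$ are members of $S$ at distance $|I\cup J|$, so $|I\cup J|\le4$. It follows that $S$ has no member of size four, every pair in $S$ meets every triple in $S$, and any two triples share two elements.

Regard the pairs as the edges of a graph on $k$ vertices, and let $\nu$ count the unordered pairs of disjoint edges. The contributions to $\sum(d_H-2)$, sorted by the sizes of the two members, are
\[
\begin{array}{c|cccccc}
\text{sizes}&(0,1)&(0,3)&(1,2)&(1,3)&(2,2)&(2,3)\\\hline
\text{contribution}&-k&T&E(k-4)&2T(k-3)&2\nu&T(E-6)
\end{array}
\]
and all other sizes contribute zero. Therefore
\begin{equation}\label{eq:exact}
e=1+X+T(2k+E-10),\qquad X=(k-3)E+2\nu .
\end{equation}

De Caen's inequality \cite{deCaen} states that a graph with $k\ge2$ vertices and $E$ edges has $\sum\deg^2\le E\bigl(\frac{2E}{k-1}+k-2\bigr)$. Since $2\nu=E^2+E-\sum\deg^2$, it gives $X\ge\frac{k-3}{k-1}E^2$. Averaging this with $X\ge(k-3)E$, we get
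\begin{equation}\label{eq:X}
4X\ge E^2+2(k-3)E+\frac{k-5}{k-1}E^2 .
\end{equation}

Suppose that $T\ge1$, and fix a triple $I$. Every other triple consists of two elements of $I$ and a vertex $j\notin I$. For each $j$, there are at least as many edges from $j$ to $I$ as such triples. Together with the three edges inside $I$, this gives $E\ge T+2$. Consequently, whether or not $T=0$,
\begin{equation}\label{eq:T}
4T(2k+E-10)-\bigl[2ET+T^2+2(k-3)T\bigr]=T(6k-34+2E-T)\ge6(k-5)T .
\end{equation}
Insert \eqref{eq:X} and \eqref{eq:T} into \eqref{eq:exact}. Since
\[
(E+T)^2+2(k-3)(E+T)=(M-k-1)(M+k-7),
\]
we obtain \eqref{eq:star}.
\end{proof}

We will also use the identity
\begin{equation}\label{eq:identity}
(M-k-1)(M+k-7)=M(M-8)+(k+1)(7-k).
\end{equation}

\subsection{The optimal cells}
\begin{proposition}\label{prop:cells}
The $\tau$-optimal sets are as follows.
\begin{enumerate}
\item[(A)] Let $d\in\{0,1,2\}$ and $n\ge d+2$, or let $d=3$ and $5\le n\le7$. For $\tau=2\sqrt{n-d-1}-\sqrt{n-d}$, they are the $d$-cubes and the $(d+1)$-cubes.
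\item[(B)] For $n=8$ and $\tau=\sqrt3$, they are the $4$-cubes.
\item[(C)] For $n\ge8$ and
\[
\tau=\frac{(n-1)\sqrt n-8\sqrt{n-3}}{n-7},
\]
they are the $3$-cubes and the balls. This value satisfies $n-5<\tau^2<n-4$.
\end{enumerate}
\end{proposition}
\begin{proof}
In each case the listed sets have a common value $c>0$ of $g_\tau$. Let $S$ be $\tau$-optimal. We will see in each case that $\tau^2\ge n-5$, so we may assume that Lemma~\ref{lem:diam} applies to $S$. Optimality implies that
\[
\Delta:=(\tau M+c)^2-w(S)^2\le0 .
\]
It is therefore enough to prove that $\Delta>0$ unless $S$ is one of the listed sets.

\noindent\textbf{Case (A).}
We have $\tau^2=n-d-2+\eta$, where
\[
\eta=2\bigl(\sqrt{n-d}-\sqrt{n-d-1}\bigr)^2\in(0,1).
\]
If $d=0$, then $S$ has diameter at most one, so it is a point or an edge. For $d\ge1$, comparing leading coefficients and the values at $M=2^d$ and $M=2^{d+1}$ gives
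\[
(\tau M+c)^2=(n-d-2)M^2+2^{d+1}M+\eta(M-2^d)(M-2^{d+1}).
\]
We combine this with \eqref{eq:w}.

For $d=1$ we get $\Delta=4e+M(M-4)+\eta(M-2)(M-4)$. This is positive for a $3$-cube. If $e\ge1$, then
\[
\Delta\ge(M-2)\bigl(M-2+\eta(M-4)\bigr),
\]
which is positive for every integer $M\ne2$. A down-set with two points is an edge. So only edges and $2$-cubes remain.

For $d=2$ we get $\Delta=4e+\eta(M-4)(M-8)\ge4e-4\eta$. This is positive unless $e=0$, that is, unless $S$ is a $2$-cube or a $3$-cube.

For $d=3$ we get
\[
\Delta=4e-M(M-8)+\eta(M-8)(M-16).
\]
Suppose that $k\le4$. If $M<8$, then $\Delta>0$. If $M\ge8$, then Lemma~\ref{lem:diam}(i) gives $\Delta\ge(1-\eta)(M-8)(16-M)$. So $\Delta\le0$ forces either $M=16$, or $M=8$ and $e=0$. These are the $4$-cube and the $3$-cube.

Suppose instead that $5\le k\le n\le7$. By \eqref{eq:star} and \eqref{eq:identity},
\[
\Delta\ge4+(k+1)(7-k)-16\eta .
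\]
For $n=5$ this is $16-16\eta>0$. For $n=6,7$ it is positive because $\eta\le2(\sqrt3-\sqrt2)^2<1/4$.

\noindent\textbf{Case (B).}
Here $\tau^2=n-5$ and $\tau M+c=32+\sqrt3(M-16)$. Expanding the square gives
\[
\Delta=4e-M(M-8)-\kappa(M-16),\qquad\kappa=112-64\sqrt3\in(1,6/5).
\]
If $k\le4$, then $4e\ge M(M-8)$, so $\Delta>0$ unless $M=16$, in which case $S$ is a $4$-cube. If $k=5$, then $M\le1+5+10+10=26$, and \eqref{eq:star} and \eqref{eq:identity} give $\Delta\ge16-10\kappa>0$. If $6\le k\le8$, then $(k+1)(7-k)\ge-9$ and $M-16\le E+T-7$. Hence
\[
\Delta\ge-5+\frac{E^2}5+6T-\kappa(E+T-7)\ge7\kappa-5-\frac54\kappa^2>0 .
\]

\noindent\textbf{Case (C).}
We first locate $\tau$. Let $B$ be a ball and $K$ a $3$-cube. The function $t\mapsto g_t(B)-g_t(K)$ is strictly decreasing and vanishes at $t=\tau$. For a set with $M$ points and $\mu=w/M$ we have $g_t=M(\mu^2-t^2)/(\mu+t)$, and
\[
\mu_B^2=n-4+\frac{8n+4}{(n+1)^2}<n-3=\mu_K^2 .
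\]
At $t=\sqrt{n-5}$ the numerator is $n+1+\frac{8n+4}{n+1}>16$ for $B$ and is $16$ for $K$. So $g_t(B)>g_t(K)$ there. At $t=\sqrt{n-4}$,
\[
g_t(B)=\frac{8(n+\frac12)}{(n-1)\sqrt n+(n+1)t}<\frac8{\sqrt{n-3}+t}=g_t(K),
\]
because $(n+\frac12)^2(n-3)<n(n-1)^2$. Thus $\tau^2=n-4-\eta$ with $0<\eta<1$, and $c=8(\sqrt{n-3}-\tau)>0$.

Write $\Delta=4e-R(M)$, where $R(M)=(n-4)M^2+8M-(\tau M+c)^2$. This quadratic has leading coefficient $\eta$, and it satisfies $R(0)<0$, $R(8)=0$ and $R(n+1)=4$. Hence
\[
R(M)=4+(M-n-1)\Bigl(\frac4{n-7}+\eta(M-8)\Bigr).
\]

By convexity, $R(M)<0$ for $0\le M<8$ and $R(M)<4$ for $8<M<n+1$. So $\Delta>0$ in both ranges. At $M=8$ we have $\Delta=4e$, which is positive unless $S$ is a $3$-cube. At $M=n+1$ we have $\Delta=4e-4$, which is positive unless $e=1$. By Lemma~\ref{lem:diam}, $e=1$ forces $k\ge5$ and $M=k+1$, so that $S$ is a ball.

Finally, let $M\ge n+2$. Then $R(M)\le4+(M-n-1)(M-4)$. If $k\ge5$, then \eqref{eq:star} gives $4e\ge4+(M-n-1)(M-2)>R(M)$. If $k\le4$, then $M\le16$ and $R(M)\le4+12(M-9)<16(M-8)\le4e$.
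\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Partition $Q_n$ according to its first $h+1$ coordinates, and split $m-2^h$ antipodal pairs of cells according to the next coordinate. This is a symmetric partition into $2m$ subcubes of codimension $h+1$ or $h+2$, and $2^{-n}\sum_Sw(S)=\btree(m)$.

Under either of the first two hypotheses, there is a $d$ allowed in Proposition~\ref{prop:cells}(A) with $2^{n-d-2}\le m\le2^{n-d-1}$. The cells of our partition are then $d$-cubes or $(d+1)$-cubes. For $m=n=8$ they are $4$-cubes, and we use Proposition~\ref{prop:cells}(B).

In all cases the cells are $\tau$-optimal. So Lemma~\ref{lem:certificate} is sharp, and its equality case gives the classification. When $m$ is a power of two, counting points shows that all cells have codimension $h+1$.
\end{proof}

\subsection{Tilings}
The construction rests on the classical circulant weighing matrix of order seven.

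\begin{lemma}\label{lem:seven}
The cube $Q_7$ can be partitioned into eight perfect single-error-correcting codes $H_\gamma$, indexed by $\gamma\in\F_2^3$, such that $H_\gamma=-H_\gamma$ and each complement $Q_7\setminus H_\gamma$ is a disjoint union of fourteen $3$-cubes.
\end{lemma}
\begin{proof}
Let $W$ be the circulant matrix with first row $(-1,1,1,0,1,0,0)$. Then $W^\top W=4I$. So for $x\in Q_7$ the vector $Wx$ has squared norm $28$ and entries in $\{0,\pm2,\pm4\}$. At most one entry is $\pm4$, and therefore the fourteen $3$-cubes $\{x:(Wx)_i=\pm4\}$ are disjoint.

The other $16$ points form a set $H=-H$ on which every entry of $Wx$ is $\pm2$. The columns of $W$ have distinct nonempty supports, so flipping one or two coordinates changes some entry of $Wx$ by exactly $2$. Thus $H$ has minimum distance at least three. Since $16\cdot8=2^7$, it is perfect. The eight codes are $H$ and its images under the seven coordinate flips.
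\end{proof}

Put $N=n-7\ge1$. Call a set $Y=-Y\subset Q_N$ \emph{admissible} if no two of its points are adjacent and it has a labelling $\gamma:Y\to\F_2^3$ with the following two properties. First, $\gamma(-y)=\gamma(y)$. Second, every point outside $Y$ has $0$, $1$ or $8$ neighbors in $Y$, and these have distinct labels.

\begin{lemma}\label{lem:layers}
If $Y$ is admissible, then $Q_n$ has a symmetric partition into balls and $3$-cubes with $m=2^{n-4}-N|Y|$.
\end{lemma}
\begin{proof}
Write $Q_n=Q_7\times Q_N$, and take the balls centered at the points of $H_{\gamma(y)}\times\{y\}$ for $y\in Y$. This family is closed under negation.

For $y\in Y$, the layer $Q_7\times\{y\}$ is covered exactly once, by the balls centered in it. For $y\notin Y$, the balls meet the layer in the disjoint sets $H_{\gamma(y')}\times\{y\}$, where $y'$ runs over the neighbors of $y$ in $Y$. What remains of this layer is the whole layer, the complement of one code, or nothing. In each case it can be partitioned into $3$-cubes. Choose such a partition for one layer of each antipodal pair, and use its negative for the other.

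The total number of cells is $16|Y|+\bigl(2^n-16|Y|(n+1)\bigr)/8=2(2^{n-4}-N|Y|)$.
\end{proof}

For example, $n=10$ and $Y=\{\pm(1,1,1)\}$ give a $58\times10$ matrix that attains \eqref{eq:balls}.

\begin{lemma}\label{lem:admissible}
As $N\to\infty$, there are admissible sets of every even size up to $(1-o(1))2^{N+3}/N$.
\end{lemma}
\begin{proof}
We identify $Q_N$ with $\F_2^N$, so that negation is addition of the all-ones vector. Divide the coordinates into $L$ blocks, of which $z$ have size one and the others have size eight, with $3\le z\le10$. Then $L\sim N/8$. Let $\pi:\F_2^N\to\F_2^L$ record the parities of the blocks. Negation adds to $\pi$ the indicator vector $\omega$ of the $z$ small blocks.

We need a code $C\subset\F_2^L$ of minimum distance at least three with
\[
C+\omega=C,\qquad |C|=(1-o(1))2^L/L .
\]
Kabatyanskii and Panchenko \cite{KP} proved that for all $L'\to\infty$ there are codes $C'\subset\F_2^{L'}$ of minimum distance three and size $(1-o(1))2^{L'}/L'$.

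To obtain the symmetry, choose $15$ of the $L$ coordinates, including the support of $\omega$, and label them bijectively by the nonzero vectors of $\F_2^4$. We can make the labels on the support of $\omega$ sum to zero, since the Hamming code of length $15$ has words of every weight from $3$ to $12$. Divide the other coordinates into $L'=\lceil(L-15)/16\rceil$ groups of size at most $16$, with distinct labels from $\F_2^4$ within each group. Let $C$ consist of the words whose labels sum to zero and whose vector of group parities lies in $C'$.

This code is invariant under $\omega$ and has density $|C'|2^{-L'}/16$. Suppose that two of its words differ in one or two places. They have the same group parities, so these places are two coordinates of one group, or lie among the first $15$. Their labels then do not sum to zero, a contradiction. So $C$ has the required properties.

The fibers $\pi^{-1}(c)$, $c\in C$, have size $f=2^{N-L}$ and contain no adjacent points. Their closed neighborhoods are disjoint. We can therefore treat each pair of fibers $\pi^{-1}(c)$, $\pi^{-1}(c+\omega)$ separately, in either of two ways.

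The first way is to put both fibers entirely into $Y$. Label the coordinates of each block of size eight bijectively by $\F_2^3$, label the small blocks by $0$, and let $\gamma(y)$ be the sum of the labels on the support of $y$. The labels of all coordinates sum to zero, so $\gamma$ is invariant under negation. A point adjacent to a fiber reaches it by flipping any coordinate of one particular block. It thus has $1$ or $8$ neighbors there, with distinct labels.

The second way is to take a subset of $\pi^{-1}(c)$ of minimum distance at least three, together with its negative, all with label $0$. A greedy choice gives such subsets of every size up to $\lceil f/N^2\rceil$.

Reserve $N^2$ pairs for the second way. Together they can contribute any number from $0$ to $f$ to $|Y|/2$. Hence $|Y|/2$ can be any integer up to
\[
f\bigl(|C|/2-N^2\bigr)=(1-o(1))2^{N+2}/N.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:balls}]
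Take $\tau$ from Proposition~\ref{prop:cells}(C), and let $c=G(\tau)$. Then
\[
\sqrt{n-3}=\tau+\frac c8,\qquad\frac{n-1}{n+1}\sqrt n=\tau+\frac c{n+1}.
\]
So the right side of \eqref{eq:balls} equals $\tau+m2^{1-n}c$. The bound and its equality case now follow from Lemma~\ref{lem:certificate}.

In (a), counting points shows that a partition into $2m$ balls and $3$-cubes consists only of balls. Such a partition is given by the Hamming code, which is closed under negation. The normalized centroid of a ball is its center divided by $\sqrt n$.

In (b), the divisibility condition says that $(2^{n-4}-m)/N$ is an even integer. It is at most $(1-16\eps)2^{N+3}/N$, so Lemmas~\ref{lem:layers} and~\ref{lem:admissible} give the required partition.

For a general $m$, apply this with $\eps/2$ to an $m'$ with $m-2n<m'\le m$ that satisfies the divisibility condition. We have $\beta(m,n)\ge\beta(m',n)$, and the two upper bounds differ by at most $4n2^{-n}c$. Since $c\le8(\sqrt{n-3}-\sqrt{n-5})=O(n^{-1/2})$, the claim follows.
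\end{proof}

\subsection{Cells of polynomial size}
The next lemma is not new. The case $r=1$ is due to Kabatyanskii and Panchenko \cite{KP}. The construction for general $r$, by disjoint representations and lines in a finite plane, is from \cite[Section~4]{Covering}. We include a proof along these lines, in the form that we need.

\begin{lemma}\label{lem:almost}
Fix $r\ge0$. As $n\to\infty$, there are codes $C\subset Q_n$ with $|C|\le(1+o(1))2^n/\binom nr$ such that all but $o(2^n)$ points lie within distance $r$ of $C$.
\end{lemma}
\begin{proof}
The case $r=0$ is trivial. Let $r\ge1$, fix a small $\delta>0$, and identify $Q_n$ with $\F_2^n$.

\noindent\textbf{Step 1: colorings.}
Call a coloring of $\F_2^b$ \emph{full} if every point has a neighbor of every color. Merging colors and adding unused coordinates preserve this property. We claim that there are full colorings with $(1-o(1))b$ colors.

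If $2^j$ coordinates are labelled by $\F_2^j$, the sum of the labels on the support is a full coloring with $2^j$ colors. Take $j$ large and an odd prime $q_0\le2^j$ with $q_0-1\ge(1-\delta)2^j$, and merge to obtain a full coloring $\sigma$ by $\F_{q_0}$. Now take one block $x^i$ of length $2^j$ for each line through the origin in $\F_{q_0}^s$, and let $y_i$ span that line. Then $\sum_i\sigma(x^i)y_i$ is a full coloring with $q_0^s$ colors, in length at most $q_0^s/(1-\delta)$.

From any full coloring $\sigma$, the map $(x,x')\mapsto(\sigma(x+x'),\text{parity of }x)$ gives one with twice the length and twice as many colors. The ratios of consecutive numbers of the form $2^iq_0^s$ tend to one, because $\log q_0/\log2$ is irrational. As $\delta$ was arbitrary, the claim follows.

\noindent\textbf{Step 2: disjoint representations.}
Take a prime $q$, large in terms of $\delta$. Then take much larger integers $K$ and $t$ with
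\[
(1+\delta)q\le2^{-t}\binom Kr\le(1+2\delta)q .
\]
Choose $p_1,\dots,p_K\in\F_2^t$ independently and uniformly. The sums $\sum_{i\in I}p_i$ over $r$-sets $I$ are uniform and pairwise independent. By Chebyshev's inequality, a given $y\in\F_2^t$ has at most $q$ representations as such a sum with probability $O(1/(\delta^2q))$. It has two intersecting representations with probability $O_r(q^2/K)$.

We can therefore fix the $p_i$ so that each $y$ in a set $Z$ of density at least $1-\delta$ has $q+1$ pairwise disjoint representations. Index them as $I(y,\ell)$, where $\ell$ runs over the lines through the origin in $\F_q^2$.

Let $V=(\F_q^2)^Z$ and $s=\dim V$. For each $i\le K$, let $V_i$ consist of the $z\in V$ such that $z_y\in\ell$ whenever $i\in I(y,\ell)$. For $I=I(y,\ell)$ we have
\[
\sum_{i\in I}V_i=\{z\in V:z_y\in\ell\}.
\]
Indeed, the component of this sum at $y'\ne y$ is the whole plane unless $I$ is contained in a single set $I(y',\ell')$. That is impossible, since these two $r$-sets have different sums.

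Choose linear maps $\phi_i:\F_q^s\to V$ with images $V_i$. The map $(\xi_i)_{i\in I}\mapsto\sum_{i\in I}\phi_i\xi_i$ has a kernel of dimension $s'=(r-1)s+1$. Choose independent uniformly random linear maps $\psi_i:\F_q^s\to\F_q^{s'}$. For each $I=I(y,\ell)$, the map $(\xi_i)_{i\in I}\mapsto\sum_{i\in I}\psi_i\xi_i$ is bijective on that kernel with probability at least $1-1/(q-1)\ge1-\delta$.

\noindent\textbf{Step 3: the code.}
Now let $n\to\infty$, and take $K$ blocks of length $\lfloor n/K\rfloor$. By Step~1 and the prime number theorem, there is a prime $p\ge K$ with $q^sp\sim n/K$ such that each block has a full coloring by $\F_q^s\times\F_p$. Let $\pi_i$ be the parity of block $i$ and $(\xi_i,\zeta_i)$ its color. Define
\[
\Lambda(x)=\Bigl(\sum_i\pi_ip_i,\ \sum_i\phi_i\xi_i,\ \sum_i\psi_i\xi_i,\ \sum_i\zeta_i\,(1,i,\dots,i^{r-1})\Bigr).
\]
This takes values in a group $\Gamma$ of order $2^tq^{rs+1}p^r\ge(1-3\delta)\binom nr$. Let $C=\Lambda^{-1}(\lambda)$, where $\lambda\in\Gamma$ is uniform and independent of the $\psi_i$.

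Fix $x$. The difference $\lambda-\Lambda(x)=(y,z,z',z'')$ is uniform and independent of the $\psi_i$. If $y\in Z$, choose a line $\ell$ containing $z_y$ by a fixed rule, and put $I=I(y,\ell)$. With probability at least $1-2\delta$, we have $y\in Z$ and the bijectivity in Step~2 holds for $I$. In that event, some change of the colors of the blocks in $I$ corrects the last three components; for the last one we use the invertibility of a Vandermonde matrix. We can make this change by flipping one coordinate in each block of $I$, and these flips also correct the first component. So $x$ is within distance $r$ of $C$.

The expected density of $C$ is $1/|\Gamma|$, and the expected uncovered fraction $U$ is at most $2\delta$. Some outcome therefore has $|\Gamma||C|2^{-n}+U/\sqrt\delta\le1+2\sqrt\delta$. Letting $\delta\to0$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
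For a nonempty set $S$ with centroid $\mu=v(S)/|S|$, put
\[
D(S)=n-\|\mu\|^2=\min_{z\in\R^n}\frac1{|S|}\sum_{x\in S}\|x-z\|^2 .
\]
For a symmetric partition, put $\overline D=2^{-n}\sum_S|S|D(S)$. Its value in \eqref{eq:partition} is $2^{-n}\sum_S|S|\sqrt{n-D(S)}$. By Jensen's inequality, the square of this value is at most $n-\overline D$. It equals $n-\overline D-O(1/n)$ if the numbers $D(S)$ are bounded. So it suffices to show that $\overline D\ge4r+\varphi(u)-o(1)$ always holds, and that this is attained up to $o(1)$ by partitions with bounded $D(S)$.

\noindent\textbf{Lower bound for $\overline D$.}
Let $d\in\{0,1,2\}$. Every subset $F$ of a cube of any dimension satisfies, for every real vector $z$,
\begin{equation}\label{eq:limit}
\sum_{x\in F}\bigl(d+2-\|x-z\|^2\bigr)\le2^{d+1}.
\end{equation}
To see this, embed $F$ in $Q_N$ by appending constant coordinates, which does not change $D(F)$. Proposition~\ref{prop:cells}(A) gives
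\[
|F|\bigl(\sqrt{N-D(F)}-\tau\bigr)\le2^d\bigl(\sqrt{N-d}-\tau\bigr),\qquad\tau^2=N-d-2+o(1).
\]
Multiplying by $2\sqrt N$ and letting $N\to\infty$ gives $|F|(d+2-D(F))\le2^{d+1}$, and hence \eqref{eq:limit}.

Fix $\delta>0$, and let $S\subset Q_n$ satisfy $D(S)\le4r+4$. After changing signs, the fraction $p_j$ of points of $S$ with $x_j=-1$ is at most $1/2$ for each $j$. Since $D(S)=4\sum_jp_j(1-p_j)$, we have $\sum_jp_j\le2r+2$. So $J=\{j:p_j>\delta\}$ has at most $(2r+2)/\delta$ elements.

Let $\ell(x)$ count the coordinates outside $J$ where $x$ equals $-1$. For $j\notin J$ we have $4p_j(1-p_j)\ge4p_j-4\delta p_j$. Hence, with $\delta'=8(r+1)\delta$,
\[
|S|\bigl(4r+d+2-\delta'-D(S)\bigr)\le\sum_{x\in S}\bigl(4(r-\ell(x))+d+2-\|x_J-\mu_J\|^2\bigr).
\]
The terms with $\ell(x)>r$ are nonpositive. There are $o\bigl(\binom nr\bigr)$ terms with $\ell(x)<r$, each at most $4r+4$. The terms with $\ell(x)=r$ fall into at most $\binom nr$ groups according to the coordinates outside $J$, and each group contributes at most $2^{d+1}$ by \eqref{eq:limit}. Thus
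\[
|S|\bigl(4r+d+2-\delta'-D(S)\bigr)\le\bigl(2^{d+1}+o(1)\bigr)\binom nr
\]
uniformly in $S$. This holds trivially when $D(S)>4r+4$. Summing over at most $2m$ cells gives
\[
\overline D\ge4r+d+2-\frac{2^{d+1}}u-\delta'-o(1).
\]
Now let $\delta\to0$ and maximize over $d$.

\noindent\textbf{Construction.}
It suffices to partition the half-cube $\{x_1=1\}$ into at most $m$ cells and then add their negatives.

Fix $\rho,s\ge0$. In a subcube of dimension $n-O(1)$, ignore $s$ coordinates, apply Lemma~\ref{lem:almost} with radius $\rho$ to the others, and assign each covered point to a codeword within distance $\rho$. We call the resulting cells \emph{of type $(\rho,s)$}. They cover all but an $o(1)$ fraction of the subcube and have $D(S)\le4\rho+s$. Their number is at most $(1+o(1))/\bigl(2^s\binom n\rho\bigr)$ times the size of the subcube.

We use two types, in proportions $\theta$ and $1-\theta$ determined by the following table.
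\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c|c}
\text{range}&\text{types}&1/u&\text{mean of }4\rho+s\\\hline
1\le u\le2&(r,0),\ (r,1)&\theta+\frac{1-\theta}2&4r+2-\frac2u\\
2\le u\le4&(r,1),\ (r,2)&\frac\theta2+\frac{1-\theta}4&4r+3-\frac4u\\
4\le u\le\frac{n-r}{r+1}&(r,2),\ (r+1,0)&\frac\theta4+\frac{(1-\theta)(r+1)}{n-r}&4r+4-\frac8u+o(1)
\end{array}
\]
Fix an integer $K$, put $\delta=2^{-K}$, and divide the half-cube into $2^K$ equal subcubes. Use the first type on $\lfloor(1-\delta)\theta2^K\rfloor$ of them and the second type on $\lfloor(1-\delta)(1-\theta)2^K\rfloor$ others. This takes at most $(1-\delta+o(1))m$ cells, and leaves a fraction at most $3\delta+o(1)$ of the points unassigned.

Assign the remaining points to a covering code of radius $r+2$. The usual random construction gives one with $O(2^nn^{-r-2}\log n)=o(m)$ words. All cells now have $D(S)\le4r+8$, there are at most $m$ of them, and
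\[
\overline D\le4r+\varphi(u)+O_r(\delta)+o(1).
\]
Letting $K\to\infty$ completes the proof.
\end{proof}

\section{Interpretation of earlier constructions}

The proofs explain the success of the tree matrices of \cite{Albors} in low dimensions. For $n\le6$, an average cell of a square matrix has at most eight points, and at that size subcubes are optimal in every dimension. The cases $n=7,8$ need $4$-cubes to be optimal as well. In dimension seven this holds by a narrow margin: a ball has as many points as a $3$-cube, and $w=6\sqrt7\approx15.87$ against $16$. The Hamming code accordingly gives $\beta=3\sqrt7/4$ with eight rows, which is also the value of the near miss found in \cite{Steinerberger}.

From dimension eight on, a ball is more efficient than any mixture of subcubes with the same average size. Trees then lose as soon as balls can be fitted into a symmetric tiling by subcubes of the right dimensions. This happens well before $n=128$, the order at which random sign matrices appeared to overtake them in \cite{Steinerberger}.

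\begin{proposition}\label{prop:thirty}
We have
\[
\beta(30,30)\ge\beta(30,9)\ge\frac{\sqrt{473}+7\sqrt6}{16}>2.43>\frac{\sqrt5+7\sqrt6}8=\btree(30).
\]
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:seven}, $Q_8$ is partitioned by the sixteen balls centered in $H_0\times\{1\}$ and fourteen $3$-cubes. Place this partition in the half-cube $\{x_9=1\}$ of $Q_9$, and add the negatives of its cells. The cells of the first kind have $w^2=8\cdot7^2+9^2=473$, and the others have $w=8\sqrt6$. Now apply \eqref{eq:partition}. Adding zero columns does not change $\beta$.
\end{proof}

Finally, normalized sign matrices are asymptotically optimal in the square case, but in the range of Theorem~\ref{thm:poly} they miss the constant term. For such a matrix, $\beta=\sqrt n-2\bar d/\sqrt n$, where $\bar d$ is the average distance to the nearest of $2m$ codewords. Counting points gives $\bar d\ge r+1-1/u-o(1)$, so
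\[
\beta^2\le n-4r-(4-4/u)+o(1).
\]
Since $4-4/u>\varphi(u)$ for every $u>1$, sign matrices fall short for each fixed $u>1$. The construction that attains the optimum gains by letting some of the tests ignore one or two coins, which gives their cells the subcube factors seen in low dimensions.

\begin{thebibliography}{99}

\bibitem{AK} R. Ahlswede and G. O. H. Katona, \emph{Contributions to the geometry of Hamming spaces}, Discrete Math. 17 (1977), 1--22.

\bibitem{Albors} A. Albors, H. Bhatti, L. Ganjoo, R. Guo, D. Kunisky, R. Mukherjee, A. Stepin and T. Zeng, \emph{On the structure of bad science matrices}, arXiv:2408.00933.

\bibitem{deCaen} D. de Caen, \emph{An upper bound on the sum of squares of degrees in a graph}, Discrete Math. 185 (1998), 245--248.

\bibitem{CT} V. Chandar and A. Tchamkerten, \emph{Most informative quantization functions}, Information Theory and Applications Workshop, 2014.

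\bibitem{FangHuang} Y. Fang and H. Huang, \emph{Average pairwise Hamming distance of a subset in a hypercube}, arXiv:2610.40486.

\bibitem{FWY} F.-W. Fu, V. K. Wei and R. W. Yeung, \emph{On the minimum average distance of binary codes: linear programming approach}, Discrete Appl. Math. 111 (2001), 263--281.

\bibitem{KP} G. A. Kabatyanskii and V. I. Panchenko, \emph{Unit sphere packings and coverings of the Hamming space}, Problems Inform. Transmission 24 (1988), 261--272.

\bibitem{Kundgen} A. K\"undgen, \emph{Minimum average distance subsets in the Hamming cube}, Discrete Math. 249 (2002), 149--165.

\bibitem{Kunisky} D. Kunisky, \emph{The discrepancy of unsatisfiable matrices and a lower bound for the Koml\'os conjecture constant}, SIAM J. Discrete Math. 37 (2023), 586--603.

\bibitem{LaiRobbins} T. L. Lai and H. Robbins, \emph{Maximally dependent random variables}, Proc. Nat. Acad. Sci. USA 73 (1976), 286--288.

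\bibitem{Covering} \emph{The minimum density of binary covering codes}, preprint, arXiv:2612.45940.

\bibitem{Mounits} B. Mounits, \emph{Lower bounds on the minimum average distance of binary codes}, Discrete Math. 308 (2008), 6241--6253.

\bibitem{Sinha} S. Sinha, \emph{The structure of extremal bad science matrices}, arXiv:2509.10580.

\bibitem{Steinerberger} S. Steinerberger, \emph{Bad science matrices}, arXiv:2402.03205.

\bibitem{Yu} L. Yu, \emph{On average distance, level-1 Fourier weight, and Chang's lemma}, arXiv:2504.02593.

\end{thebibliography}

\end{document}
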